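# Moment Persuasion, One Index at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution of posterior moments can be induced by a signal only if every linear index of the moments satisfies the one-dimensional mean-preserving-contraction constraints. For finitely many integrable moments and an arbitrary prior, we determine exactly when these constraints are also sufficient: every minimal affine dependence among the states must have at most two states on each side. We list all state spaces with this property. If no non-constant index has an atom, then either the one-dimensional constraints suffice, or no family of decision problems with a bounded number of actions does.

The list includes the first two moments of a real-valued state. For every prior with finite variance, we obtain explicit inequalities, one for each interval, that characterize the feasible joint distributions of the posterior mean and variance. For atomless priors on a compact interval, we also characterize the extreme points of the feasible set, and hence the form of an optimal signal. With an atomless prior and a third moment, no bounded number of actions suffices.

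## 1 Introduction

Gentzkow and Kamenica (2016) and Kolotilin (2018), building on Blackwell (1953), describe the feasible distributions of the posterior mean by an explicit family of integral inequalities. Much of the theory of persuasion with a continuum of states rests on these inequalities, including the prices of Dworczak and Martini (2019) and the bi-pooling theorem of Kleiner et al. (2021) and Arieli et al. (2023). Dworczak and Kolotilin (2024) extend prices to objectives that depend on several posterior moments. They note that a usable counterpart of the inequalities is missing in that setting.

There is a natural candidate. Every linear index of the moments is itself a posterior mean, so it must satisfy the one-dimensional inequalities. These *index constraints* are known to be insufficient in general (Elton and Hill, 1992; Pinelis, 2025; see Guéant, 2026, for a recent account). We determine exactly when they are sufficient.

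For finitely many integrable moments, the answer depends only on the support of the prior in the space of moments (Section 3). The index constraints characterize feasibility if and only if every minimal affine dependence in the support has at most two states on each side. Such supports are assembled from planar convex curves and two types of configurations of lines. If the prior gives no mass to hyperplanes, failure is complete: the index constraints correspond to decision problems with two actions, and when two actions are not enough, no bounded number is.

The leading application is to a real state $\theta$ with finite variance (Section 4). A random pair $(m,\sigma^2)$ with $\sigma^2\ge0$ is distributed as the posterior mean and variance under some signal if and only if $\mathbb E[m]=\mathbb E[\theta]$, $\mathbb E[m^2+\sigma^2]=\mathbb E[\theta^2]$, and
$$
\mathbb E\big[\big((m-a)(b-m)-\sigma^2\big)_+\big]\le \mathbb E\big[\big((\theta-a)(b-\theta)\big)_+\big]\quad\text{for all }a<b,\tag{MV}
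$$
where $t_+=\max\{t,0\}$. For atomless priors on a compact interval, we use (MV) to find all extreme points of the feasible set. They are induced by signals that first reveal whether $\theta$ lies in each of countably many intervals, and then either reveal $\theta$ or send one of at most three further messages.

The closest mathematical work is Herrmann and Joswig (2010), who classify the polytopes whose triangulations all arise from hyperplane cuts. For vertex sets of polytopes, our list is theirs. We add the criterion in terms of affine dependences, the extension to arbitrary supports, and the equivalence with the feasibility problem. The closest work on extreme points is Kleiner et al. (2024) and Wang (2026). We give detailed comparisons after the relevant theorems.

## 2 Model

The state $\omega\in\mathbb R^N$ has prior $\mu$. All distributions on $\mathbb R^N$ in this paper have finite first moments. We write $\bar x$ for the mean of $\mu$, $\Omega$ for its support, and $X$ for the closed convex hull of $\Omega$. As in Dworczak and Kolotilin (2024), this covers any $N$ moments of a primitive state $\theta$: take $\omega$ to be the vector of functions of $\theta$ whose expectations matter.

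A *signal* is a random variable $s$ jointly distributed with $\omega$. It induces the posterior moment $x=\mathbb E[\omega\mid s]$. A distribution $\nu$ is *feasible* if it is the law of $x$ for some signal. Given $v:X\to\mathbb R$, the Sender's problem is to
$$
\text{maximize }\int v\,d\nu\quad\text{over feasible }\nu.\tag{P}
$$
By Strassen (1965), $\nu$ is feasible if and only if $\int f\,d\nu\le\int f\,d\mu$ for every convex $f:\mathbb R^N\to\mathbb R$. We write this as $\nu\preceq\mu$.

An *index* is an affine function $\ell:\mathbb R^N\to\mathbb R$. Let $\mathcal M_k$ be the set of maxima of at most $k$ indices. These are the value functions of decision problems with $k$ actions and payoffs affine in $\omega$. Write $\nu\preceq_k\mu$ if $\int g\,d\nu\le\int g\,d\mu$ for all $g\in\mathcal M_k$. By monotone convergence, $\nu\preceq\mu$ if and only if $\nu\preceq_k\mu$ for all $k$. Define
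$$
\kappa(\mu)=\inf\{k\ge2:\ \nu\preceq_k\mu\text{ implies }\nu\preceq\mu\text{ for every }\nu\},
$$
with $\inf\emptyset=\infty$.

Since $\max\{\ell,\ell'\}=\ell'+(\ell-\ell')_+$, the relation $\nu\preceq_2\mu$ is equivalent to the *index constraints*
$$
\int x\,d\nu=\bar x,\qquad \int\ell_+\,d\nu\le\int\ell_+\,d\mu\quad\text{for every index }\ell.\tag{I}
$$
They say that the law of each index under $\nu$ is a mean-preserving contraction of its law under $\mu$. Given equal means, the inequalities for $\ell$ and $-\ell$ are equivalent. Also, (I) forces $\nu(X)=1$. We may therefore work in the affine hull of $\Omega$, and in proofs we assume that $\Omega$ affinely spans $\mathbb R^N$.

For a finite set $A\subset\Omega$ and prices $p:A\to\mathbb R$, the *convex roof* of $p$ is
$$
\check p(x)=\min\Big\{\sum_{a\in A}\alpha_ap(a):\ \alpha\in\Delta(A),\ \sum_{a\in A}\alpha_aa=x\Big\},\qquad x\in\operatorname{conv}A.
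$$
Dworczak and Kolotilin (2024) use this construction to pass from prices for states to prices for moments.

## 3 Index constraints

### 3.1 Characterization

Write $\hat\omega=(1,\omega)\in\mathbb R^{N+1}$. A *circuit* is a minimal affinely dependent set $C\subset\mathbb R^N$. It carries a relation $\sum_{c\in C}\gamma_c\hat c=0$, unique up to scale, with every $\gamma_c\ne0$. Its two *sides* are the non-empty sets $C^+=\{\gamma>0\}$ and $C^-=\{\gamma<0\}$. A circuit is thus a minimal way for two beliefs with disjoint supports to have the same moments.

We call $\Omega$ **two-by-two** if each side of every circuit in $\Omega$ has at most two elements. The following example shows what goes wrong otherwise.

**Example 1.** Suppose that a side $C^+$ is the disjoint union of non-empty sets $C_1,C_2,C_3$. Let $\alpha\in\Delta(C)$ be proportional to $|\gamma|$. Under $\alpha$, the two sides have equal probabilities and equal conditional means. Put $E_j=C^+\setminus C_j$, and let $\beta$ place mass $\alpha(E_j)$ on $x_j=\mathbb E_\alpha[\omega\mid E_j]$, for $j=1,2,3$. The sets $E_j$ cover $C^+$ twice, so $\beta$ is a probability distribution with the same mean as $\alpha$.

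If $\ell$ is positive at zero, one, two, or three of the points $x_j$, then $\int\ell_+\,d\beta=\int_E\ell\,d\alpha$, where $E$ is, respectively, $\emptyset$, some $E_j$, some $C\setminus E_j$, or $C$. Hence $\beta\preceq_2\alpha$.

A belief on $C$ with mean $x_j$ differs from $\alpha(\cdot\mid E_j)$ by a multiple of $\gamma$. The multiple is zero, because $\alpha(\cdot\mid E_j)$ vanishes at points of both sides. No such belief gives mass to $C^-$, so $\beta$ is not feasible for $\alpha$. ∎

For a triangle with an interior point, this is a familiar counterexample. Our main theorem says that circuits of this kind are the only obstruction.

**Theorem 1 (Characterization).** *For any prior $\mu$ with a finite first moment, the following are equivalent:*

1. *Every distribution satisfying (I) is feasible, that is, $\kappa(\mu)=2$.*
2. *The support $\Omega$ is two-by-two.*
3. *For every finite $A\subset\Omega$ and every $p:A\to\mathbb R$, there are indices $\ell_0,\dots,\ell_n$ such that $\check p=\ell_0+\sum_{i=1}^n(\ell_i)_+$ on $\operatorname{conv}A$.*

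*Proof.* Appendix A.1.

The main step is to show that statement 2 implies statement 3. Suppose that a roof has a kink along a hyperplane. In a two-by-two set, two states on opposite sides of the hyperplane can be exchanged for states on it, without changing the moments or raising the cost. A cheapest belief therefore never needs to use both sides. This lets us subtract the kink as a single term $\ell_+$, and what remains is a simpler roof. A stability argument then carries both sufficiency and insufficiency from finite subsets of $\Omega$ to the given prior.

### 3.2 Classification

We distinguish three kinds of sets.

- A **curve** is a subset of the relative boundary of a two-dimensional closed convex set, possibly unbounded.
- A **pencil** is a subset of $d$ parallel lines whose union has affine dimension $d$, or of $d$ rays with a common origin and linearly independent directions. Here $d\ge1$.
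- A **cross** consists of the endpoints of $d\ge2$ segments that have linearly independent directions and a common relative interior point. It may also include that point.

We say that $\Omega$ is the *join* of non-empty sets $\Omega_1,\dots,\Omega_n$ if they partition $\Omega$ and the subspaces $\operatorname{span}\{\hat\omega:\omega\in\Omega_j\}$ are linearly independent. In a join, the moments of a belief determine the probability of each block and the moments conditional on it.

**Theorem 2 (Classification).** *The support $\Omega$ is two-by-two if and only if it is a join of one or more sets, each of which is a curve, a pencil, or a cross.*

*Proof.* Appendix A.2.

Decompositions as in statement 3 of Theorem 1 are known as split decompositions (Hirai, 2006). Herrmann and Joswig (2010) prove that every regular triangulation of a polytope arises from splits exactly when the polytope has the oriented matroid of a simplex, polygon, prism over a simplex, regular crosspolytope, or join of these. Their proof uses Gale duality. The circuit criterion gives a short direct proof, and it allows infinitely many states as well as states that are not extreme points. The part of our argument that ignores signs is related to the study of matroids with small circuits (Maia and Lemos, 2001).

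Curves are the subject of Section 4. Pencils arise when a signal about a real variable also conveys information about group membership.

**Corollary 1.** *Let the primitive state be $(i,\theta)\in\{1,\dots,d\}\times\mathbb R$, with $\theta$ integrable. Let $r$ denote the posterior distribution of $i$ and $m$ the posterior mean of $\theta$. A distribution of $(r,m)$ on $\Delta(\{1,\dots,d\})\times\mathbb R$ is feasible if and only if its mean equals the prior value of $(r,m)$ and*
$$
\mathbb E\Big[\Big(m-\sum_jr_jc_j\Big)_+\Big]\le\mathbb E[(\theta-c_i)_+]\quad\text{for all }c\in\mathbb R^d.
$$

*Proof.* The states form a pencil of parallel lines. On the relevant domain, each index has the form $tm-\sum_jr_jc_j$. Scaling and changing sign reduce the case $t\neq0$ to $t=1$. The case $t=0$ follows by continuity. ∎

Signals with constant $r$ are the privacy-preserving signals whose posterior means are characterized by Strack and Yang (2024). For finitely many groups, Corollary 1 allows any amount of information about the group to be disclosed.

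### 3.3 Beyond two actions

When the index constraints are insufficient, one might try to supplement them with decision problems that have a few more actions. This fails whenever every non-constant index is continuously distributed.

**Theorem 3 (Two or Infinity).** *Suppose that $\mu(H)=0$ for every hyperplane $H\subset\mathbb R^N$. If $N=1$, or if $N=2$ and $\Omega$ lies in the boundary of $X$, then $\kappa(\mu)=2$. In every other case, $\kappa(\mu)=\infty$.*

*Proof.* Appendix A.3.

In particular, $\kappa(\mu)=\infty$ for every prior with a density in dimension $N\ge2$. The same holds for $\omega=(\theta,\theta^2,\dots,\theta^N)$ when $N\ge3$ and $\theta$ is atomless with $\mathbb E|\theta|^N<\infty$. The proof uses convex functions that have many pieces and cannot be written as sums of simpler ones. Such functions are classical (Johansen, 1974). Our task is to find them with all their vertices in the given support.

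### 3.4 Prices

In one dimension, an optimal price function aggregates the multipliers on the integral inequalities. The same is true on every compact two-by-two support.

**Theorem 4 (Multipliers).** *Suppose that $\Omega$ is compact and two-by-two, and that $v$ is Lipschitz on $X$. There are an index $\ell_0$ and a non-negative $\sigma$-finite measure $\lambda$ on indices such that*
$$
P(x)=\ell_0(x)+\int\ell_+(x)\,d\lambda(\ell)
$$
*is bounded on $X$, $P\ge v$ on $X$, and $\int P\,d\mu$ is the value of (P). A feasible $\nu$ is optimal if and only if $P=v$ holds $\nu$-almost everywhere and the inequality in (I) binds for $\lambda$-almost every $\ell$.*

*Proof.* Appendix A.4.

The existence of an optimal convex price is due to Dworczak and Kolotilin (2024, Theorem 5). Theorem 4 adds that it can be replaced by a portfolio of call options on indices.

## 4 Application: Mean and variance

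Let $\theta$ be real, with prior $F$, and put $\omega=(\theta,\theta^2)$. A posterior with mean $m$ and variance $\sigma^2$ has moment $x=(m,m^2+\sigma^2)$. The states lie on the parabola $\Gamma=\{x_2=x_1^2\}$, which is a curve.

### 4.1 Feasibility

**Theorem 5 (Feasible Means and Variances).** *Suppose that $\mathbb E[\theta^2]<\infty$. A distribution of $(m,\sigma^2)$ on $\mathbb R\times\mathbb R_+$ is induced by a signal if and only if $\mathbb E[m]=\mathbb E[\theta]$, $\mathbb E[m^2+\sigma^2]=\mathbb E[\theta^2]$, and (MV) holds.*

*Proof.* By Theorems 1 and 2, feasibility is equivalent to (I). Indices correspond to polynomials in $\theta$ of degree at most two. By continuity, it is enough to consider degree exactly two. After scaling and changing sign, the leading coefficient is $-1$. If the polynomial has roots $a<b$, it equals $(\theta-a)(b-\theta)$. Its posterior expectation is $(m-a)(b-m)-\sigma^2$, which gives (MV). Otherwise the index is non-positive wherever $\sigma^2\ge0$, and both sides of its inequality vanish. ∎

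If $F$ has $n\ge3$ support points, the $\binom n2$ intervals with endpoints in the support suffice. Their constraints confine $x$ to the polygon $X$, and Lemma 1 in the Appendix uses only lines through two states.

### 4.2 Structure of solutions

Assume now that $F$ is atomless and supported in $[0,1]$. By an interval we mean a set $[a,b]$ with $a<b$. The constraint (MV) binds at $[a,b]$ exactly when the signal reveals whether $\theta\in[a,b]$ (Lemma 5).

A countable family of intervals partitions $[0,1]$ into *cells*, where two states share a cell if they belong to the same intervals. A cell need not be an interval, and all but countably many cells contain at most two states (Lemma 6). We call a signal **tri-pooling** if, for some countable family of intervals, the following hold almost surely:

1. The signal reveals the cell.
2. In a cell of prior probability zero, $x$ takes at most two values.
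3. In a cell $G$ of positive probability, $\theta$ is revealed on a Borel set $R\subset G$. On $G\setminus R$, the moment $x$ takes at most three values, which are affinely independent.

**Theorem 6 (Extreme Points).** *Suppose that $F$ is atomless on $[0,1]$. A feasible distribution of $x$ is an extreme point of the feasible set if and only if it is induced by a tri-pooling signal. Consequently, every bounded upper semi-continuous objective on $X$ has an optimal tri-pooling signal.*

*Proof.* Appendix A.5.

The number three cannot be reduced. A signal that induces three affinely independent moments gives the unique optimal distribution when $v$ is minus the distance to these three points. Cells with two states accommodate the pairwise pooling studied by Kolotilin et al. (2025).

Dworczak and Kolotilin (2024) suggest that $N+1$ moments per pooling region should suffice in general. Kleiner et al. (2024) establish affine independence for finitely supported extreme points under a prior with a density. Wang (2026) proves that affine independence on irreducible components is necessary in general, and sufficient when the relative boundaries of the non-singleton components are null. Here every state is an extreme point of $X$, so pooled states always lie on those boundaries. Theorem 6 gives an exact characterization in this case and identifies the regions through intervals. Its perturbation step follows the approach of these papers and of Arieli et al. (2023).

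## 5 Concluding remarks

**Comparison of experiments.** Fix an experiment with finitely many parameter values and a full-support prior, and let $\omega$ be the posterior belief it generates. Then $\nu\preceq_k\mu$ is Blackwell's comparison by $k$-action problems. Two actions suffice when there are two parameter values (Blackwell, 1953), but not in general (see Bertschinger and Rauh, 2014). Theorems 1 and 2 list all dominating experiments for which they do suffice.

**Testing consistency with a prior.** D'Haultfoeuille et al. (2021) test rational expectations by comparing the distribution of mean forecasts with that of outcomes. Theorem 5 gives all restrictions on these separate distributions when forecasters also report variances. Our results apply equally to $(\theta,\log\theta)$ when both are integrable. Guyon et al. (2017) use convex functions of indices of this pair to bound the prices of volatility futures.

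**Open questions.** We have not treated infinitely many moments. When the prior gives mass to hyperplanes, we have determined whether $\kappa(\mu)=2$, but not its value otherwise. Finally, Theorem 3 excludes only tests by decision problems of bounded size. Three moments might admit a useful description of another kind.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $A$ be finite and two-by-two, and let it affinely span $\mathbb R^N$. Every roof on $A$ has the form $\ell_0+\sum_{i=1}^n(\ell_i)_+$ on $\operatorname{conv}A$. For $i\ge1$, the hyperplane $\{\ell_i=0\}$ is spanned by points of $A$ and meets the interior of $\operatorname{conv}A$.*

*Proof.* The graph of $\check p$ is the lower boundary of the polytope $\operatorname{conv}\{(a,p(a)):a\in A\}$. Its $N$-dimensional faces project to a subdivision of $\operatorname{conv}A$ into maximal regions on which $\check p$ is affine. We argue by induction on the number of regions. The case of one region is trivial.

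Otherwise, choose two regions that share an $(N-1)$-dimensional face. After subtracting an index from $p$, the roof equals $0$ on one of them and a non-constant index $\ell$ on the other. By convexity, $p\ge\check p\ge\ell_+$ on $A$. The vertices of the common face include an affinely independent set $D\subset A$ of $N$ points on which $p=\ell=0$.

Let $a,b\in A$ satisfy $\ell(a)>0>\ell(b)$. The set $D\cup\{a,b\}$ is affinely dependent, while $D\cup\{a\}$ and $D\cup\{b\}$ are independent. It therefore contains a circuit through both $a$ and $b$. Applying $\ell$ to the relation $\gamma$ of this circuit gives $\gamma_a\ell(a)+\gamma_b\ell(b)=0$, so we may take $\gamma_a,\gamma_b>0$. Since $A$ is two-by-two, all other coefficients are negative. Thus subtracting a small positive multiple of $\gamma$ from a belief moves mass from $a$ and $b$ to $D$ and preserves the mean.

Let $p'=p-\ell_+$. Both $p$ and $p'$ are non-negative and vanish on $D$. For either function, and any $x$, choose among the minimizers in the definition of the roof one with the most mass on $D$. By the previous paragraph, it cannot give mass to both $\{\ell>0\}$ and $\{\ell<0\}$. Both roofs can therefore be computed using only beliefs supported on one closed side of $\{\ell=0\}$. For such a belief $\alpha$ with mean $x$, we have $\sum_a\alpha_a\ell_+(a)=\ell_+(x)$. Hence
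$$
\check p=\check{p}'+\ell_+.
$$
Both summands are convex, so both are affine on every region of $\check p$. Moreover, $\check p'$ vanishes on the two chosen regions. It has fewer regions than $\check p$, and the induction hypothesis applies. ∎

Let $W_1$ denote the Kantorovich-Rubinstein distance. Call a distribution *spanning* if its support affinely spans $\mathbb R^N$.

**Lemma 2.** *Let $k\ge2$, let $\alpha$ be spanning with mean $y$, and let $\beta\preceq_k\alpha$ have finite support. For each $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. If $W_1(\alpha,\alpha')\le\delta$ and $\alpha'$ has mean $y'$, then the image $\beta'$ of $\beta$ under $x\mapsto y'+(1-\varepsilon)(x-y)$ satisfies $\beta'\preceq_k\alpha'$.*

*Proof.* Since $\|y-y'\|\le\delta$, after translations we may assume that $y=y'=0$ and $W_1(\alpha,\alpha')\le2\delta$. Let $Y$ be the closed convex hull of the support of $\alpha$. Then $0\in\operatorname{int}Y$ and $\beta(Y)=1$. The compact set $K=(1-\varepsilon)\operatorname{conv}(\operatorname{supp}\beta)$ therefore lies in $\operatorname{int}Y$, and it contains $0$.

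The indices with unit gradient that vanish somewhere on $K$ form a compact set. On that set, $\int\ell_+\,d\alpha$ is continuous and positive. Hence, for some $c>0$,
$$
\int\ell_+\,d\alpha\ge c\|\nabla\ell\|\quad\text{whenever }\max_K\ell\ge0.
$$

Take $g\in\mathcal M_k$. Discard the indices that attain the maximum nowhere on $K$. This preserves $\int g\,d\beta'$ and weakly lowers $\int g\,d\alpha'$. Next subtract an index that attains the maximum at $0$, so that $g\ge0=g(0)$. Each remaining index $\ell$ satisfies $\max_K\ell\ge0$ and $\ell_+\le g$. Thus $g$ has Lipschitz constant at most $c^{-1}\int g\,d\alpha$. If $2\delta\le c\varepsilon$, then
$$
\int g\,d\beta'\le(1-\varepsilon)\int g\,d\beta\le(1-\varepsilon)\int g\,d\alpha\le\int g\,d\alpha'.\qquad∎
$$

**Lemma 3.** *For $k\ge2$, we have $\kappa(\mu)>k$ if and only if $\kappa(\alpha)>k$ for some $\alpha$ supported on a finite subset of $\Omega$.*

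*Proof.* We use two observations.

(a) *If $\alpha$ is spanning and $\kappa(\alpha)>k$, then $\kappa(\alpha')>k$ for all $\alpha'$ close enough to $\alpha$ in $W_1$.* Take $\beta\preceq_k\alpha$ and a maximum $f$ of finitely many indices with $\int f\,d\beta>\int f\,d\alpha$. Partition $\mathbb R^N$ according to the first index that attains the maximum, and replace $\beta$ on each part by an atom at its conditional mean. This makes $\beta$ finitely supported and preserves both properties. For small $\varepsilon$ and $\delta$, Lemma 2 gives $\beta'\preceq_k\alpha'$, and $\int f\,d\beta'>\int f\,d\alpha'$ because $f$ is Lipschitz.

(b) *If $\kappa(\alpha)>k$ and $t\alpha\le\alpha'$ for some $t>0$, then $\kappa(\alpha')>k$.* Indeed, if $\beta$ is a counterexample for $\alpha$, then $\alpha'+t(\beta-\alpha)$ is one for $\alpha'$.

Finitely supported distributions on $\Omega$ approximate $\mu$ in $W_1$, so (a) gives the "only if" part. For the converse, use (b) to make $\alpha$ spanning by mixing it with another finitely supported distribution on $\Omega$. Replace each atom by $\mu$ conditioned on a small ball around that atom. The resulting $\alpha'$ has $\kappa(\alpha')>k$ by (a), and $t\alpha'\le\mu$ for some $t>0$. Now apply (b). ∎

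*Completion of the proof.* Statement 2 implies statement 3 by Lemma 1, applied in the affine hull of $A$.

Assume statement 3. Let $\alpha$ be supported on a finite $A\subset\Omega$, and let $\beta\preceq_2\alpha$, so that $\beta(\operatorname{conv}A)=1$. For convex $f$, put $p=f|_A$. Then $\check p\ge f$ on $\operatorname{conv}A$, with equality on $A$. The decomposition of $\check p$ gives
$$
\int f\,d\beta\le\int\check p\,d\beta\le\int\check p\,d\alpha=\int f\,d\alpha.
$$
Thus $\kappa(\alpha)=2$, and Lemma 3 yields statement 1.

Finally, if statement 2 fails, then Example 1 and Lemma 3 show that statement 1 fails. ∎

### A.2 Proof of Theorem 2

In a plane, a set is two-by-two exactly when none of its points is interior to a triangle formed by three others.

**Lemma 4.** *A two-by-two set of affine dimension two either lies in the relative boundary of its closed convex hull or is a cross with five points.*

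*Proof.* Suppose that a point $o$ of the set is interior to its convex hull. By Steinitz's theorem, $o$ is interior to the convex hull of at most four points of the set. Since it is interior to no triangle, it is the intersection of the diagonals $[a,a']$ and $[b,b']$ of a quadrilateral.

A further point off the two diagonal lines, together with the endpoints of the two opposite arms, would form a triangle with $o$ in its interior. Suppose instead that a further point $z$ lies on the ray from $o$ through, say, $a$. Then whichever of $z$ and $a$ is nearer to $o$ is interior to the triangle formed by the other one, $b$, and $b'$. So there are no further points. ∎

*If.* Every circuit of a join lies in one block, and curves are two-by-two. For a pencil or a cross, there are linearly independent $w,e_1,\dots,e_d\in\mathbb R^{N+1}$ such that
$$
\text{every }\hat\omega\text{ lies in one of the planes }V_i=\operatorname{span}(w,e_i).\tag{A.1}
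$$
Here $w$ represents the common direction or the common point of the lines.

A circuit within one $V_i$ has three elements, so its sides have at most two. Any other circuit has at most two elements in each $V_i$. Reducing its relation modulo $w$ shows that each $V_i\setminus\mathbb Rw$ contains either none of its elements or a pair. Each pair spans a plane containing $w$, so two pairs are already dependent. The circuit therefore consists of exactly two pairs. In a pencil, the two coefficients within a pair have opposite signs. In a cross, they have the same sign, and the two pairs must then have opposite signs. In both cases each side has two elements.

*Only if.* Write $\Omega$ as a join with the largest possible number of blocks, which is at most $N+1$. Treating each block separately, we may assume that $\Omega$ is not a join of two sets. If its affine dimension is at most one, it is a pencil. Lemma 4 covers dimension two. So assume that the vectors $\hat\omega$ contain a basis $b_1,\dots,b_r$ of their span with $r\ge4$.

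*Step 1: (A.1) holds.* We use only that circuits have at most four elements, so vectors may be rescaled freely. For each vector $\hat\omega$ outside the basis, call the set of its non-zero coordinates its *pattern*. The vector and the basis vectors in its pattern form a circuit, so a pattern has two or three elements. Since $\Omega$ is not a join of two sets, the patterns are *connected*: every non-empty proper subset of $\{1,\dots,r\}$ is met by a pattern that it does not contain.

Suppose that the patterns of distinct vectors $x,y$ share a coordinate $i$, and put $u=y_ix-x_iy$. Replacing $b_i$ by $x$ gives another basis. Expanding $y$ in that basis shows that $x$, $y$, and the $b_j$ with $u_j\ne0$ form a circuit. Thus $u$ has at most two non-zero coordinates. It is non-zero on the symmetric difference of the two patterns, so:

(∗) A two-element pattern that meets a three-element pattern is contained in it. Two different three-element patterns that meet share two coordinates, and the corresponding vectors are proportional on those coordinates.

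First suppose that all patterns have two elements. They are the edges of a connected graph on $r\ge4$ vertices. A path with three edges would give a five-element circuit, consisting of three vectors with those patterns and the basis vectors at the two ends. So there is no such path, and the graph is a star. Taking $w$ to be the basis vector at its center gives (A.1).

Now suppose that some pattern has three elements. By connectedness and (∗), after relabeling and rescaling there are vectors
$$
x=w+x_3b_3,\qquad y=w+y_4b_4,\qquad\text{where }w=w_1b_1+w_2b_2,
$$
with all four coefficients non-zero.

Every pattern that meets $\{1,2\}$ contains $\{1,2\}$. Indeed, by (∗), the only alternatives are $\{1,3,4\}$ and $\{2,3,4\}$, which are symmetric. A vector with the first pattern would, by (∗) and rescaling, be $z=w_1b_1+x_3b_3+y_4b_4$. Then
$$
z=x+y-w_1b_1-2w_2b_2.
$$
Since $x,y,b_1,b_2$ are independent, this is a five-element circuit, a contradiction.

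Let $D$ be the union of the patterns that contain $\{1,2\}$. A pattern meeting $D$ meets some pattern $\{1,2,j\}$. By (∗), it meets $\{1,2\}$, so it contains $\{1,2\}$ and lies in $D$. By connectedness, $D=\{1,\dots,r\}$, and every pattern contains $\{1,2\}$. Applying (∗) with $x$ or $y$ shows that a vector with pattern $\{1,2,j\}$ lies in $\operatorname{span}(w,b_j)$. Since $\operatorname{span}(b_1,b_2)=\operatorname{span}(w,b_2)$, we obtain (A.1) with $\{e_i\}=\{b_2,\dots,b_r\}$.

*Step 2: signs.* If $w$ has the form $(0,w')$, then (A.1) says that $\Omega$ is a pencil of parallel lines. Otherwise $w$ is a multiple of some $\hat o$, and $\Omega$ lies on at least three lines through $o$ with independent directions. Each line contains at least two states other than $o$: it contains a basis state, and a single such state could be split off as a block of a join.

If the states on each line lie in one closed ray from $o$, then $\Omega$ is a pencil. Otherwise, $o$ lies strictly between two states $a,a'$ on one line. No other line has two states strictly on the same side of $o$, since the nearer would be interior to the triangle formed by the farther, $a$, and $a'$. Each other line thus has exactly one state on each side of $o$. Exchanging the roles of the lines gives the same conclusion for the first line. Hence $\Omega$ is a cross. ∎

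### A.3 Proof of Theorem 3

The cases with $\kappa(\mu)=2$ follow from Theorems 1 and 2. In every other case, $\Omega$ contains a circuit $C$ with $N+2$ elements and $|C^+|\ge3$. For $N=2$, this follows from Lemma 4, since $\Omega$ is infinite. For $N\ge3$, choose $N+2$ states in general position, which is possible because hyperplanes are null. Fix $k\ge2$. We show that $\kappa(\mu)>k$.

*Step 1: a large polygon.* Choose distinct $c_1,c_2,c_3\in C^+$ and $z\in C^-$. Let $Z$ consist of the other $N-2$ points of $C$. Let $u_1,u_2,u_3$ be the barycentric coordinates attached to $c_1,c_2,c_3$ in the affine basis $C\setminus\{z\}$. The indices that vanish on $Z$ are exactly the linear combinations of the $u_j$.

Since $u_j(z)=-\gamma_{c_j}/\gamma_z>0$, the open set $U=\{u_1,u_2,u_3>0\}$ has positive probability. Map it into a triangle by
$$
\pi=(u_1,u_2,u_3)/(u_1+u_2+u_3).
$$
The preimage of a line lies in a hyperplane, so $\pi(\Omega\cap U)$ is not covered by finitely many lines. It therefore contains arbitrarily large sets with no three points collinear. By Erdős and Szekeres (1935), every sufficiently large planar set of this kind contains the vertices of a convex $3k$-gon. Let $T\subset\Omega\cap U$ contain one preimage of each vertex. Note that $Z$ together with any three points of $T$ affinely spans $\mathbb R^N$.

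*Step 2: a function with $k+1$ pieces.* View each edge $e$ of the polygon as a pair in $T$. There is a linear combination $\ell_e$ of the $u_j$ that vanishes on $e$ and is negative on $T\setminus e$. All $u_j$ are positive on $e$, so one of the coefficients $\ell_e(c_j)$ is positive. Hence there are $o\in\{c_1,c_2,c_3\}$ and a set $E$ of $k$ edges such that $\ell_e(o)>0$ for all $e\in E$. Normalize so that $\ell_e(o)=1$, and put
$$
f=\max\Big\{0,\max_{e\in E}\ell_e\Big\},\qquad A=Z\cup T\cup\{o\}.
$$
Consider the $k+1$ sets $S_0=Z\cup T$ and $S_e=Z\cup e\cup\{o\}$, for $e\in E$. Let $b_S$ be the centroid of each such set $S$. We have $f=0$ on $\operatorname{conv}S_0$ and $f=\ell_e$ on $\operatorname{conv}S_e$. So $f(b_S)$ is the average of $f$ over $S$. No index agrees with $f$ on $A$, because $S_0$ spans and $f(o)=1$.

Let $B$ consist of $A$ and the centroids. We claim that $f|_B$ is not a finite sum of restrictions of functions in $\mathcal M_k$. Suppose that it is. Then each summand $g$ satisfies Jensen's inequality with equality at every $b_S$. An index that attains the maximum defining $g$ at $b_S$ must then agree with $g$ on all of $S$.

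There are $k+1$ sets and at most $k$ indices, so one index $\ell$ agrees with $g$ on two of the sets. Their union contains $o$, $Z$, and at least three points of $T$. Thus $\ell$ coincides with the index that agrees with $g$ on $S_0$, and $g=\ell$ on $A$. Summing over $g$ gives an index that agrees with $f$ on $A$, a contradiction.

*Step 3: separation.* The restrictions of $\mathcal M_k$ to $B$ form a finite union of polyhedral cones in $\mathbb R^B$, as one sees by fixing which index attains the maximum at each point. Their finite sums therefore form a closed convex cone. By Step 2, there is a signed measure $\tau$ on $B$ such that
$$
\int f\,d\tau<0\le\int g\,d\tau\quad\text{for all }g\in\mathcal M_k.
$$
Constants belong to $\mathcal M_k$, so after scaling $\tau=\alpha_0-\beta$ for two probability distributions. Spread each atom of $\alpha_0$ at a centroid $b_S\notin A$ uniformly over $S$. This weakly raises the integral of every convex function and preserves that of $f$. The resulting $\alpha\in\Delta(A)$ satisfies $\beta\preceq_k\alpha$ and $\int f\,d\beta>\int f\,d\alpha$. By Lemma 3, $\kappa(\mu)>k$. ∎

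### A.4 Proof of Theorem 4

Theorem 5 of Dworczak and Kolotilin (2024) states that, for compact $\Omega$ and Lipschitz $v$, there is a convex Lipschitz function $\bar p\ge v$ on $X$ such that $\int\bar p\,d\mu$ is the value of (P). Let $M=\max_X|\bar p|$.

Choose increasing finite sets $A_n$ whose union is dense in $\Omega$, with $\bar x\in\operatorname{int}\operatorname{conv}A_1$. Let $f_n$ be the roof of $\bar p|_{A_n}$. On $\operatorname{conv}A_n$ we have $\bar p\le f_n\le M$, and $f_n=\bar p$ on $A_n$. Every interior point of $X$ eventually lies in $\operatorname{conv}A_n$.

Let $\mathcal H$ be the locally compact, $\sigma$-compact space of indices with unit gradient and $\ell(\bar x)\le0<\max_X\ell$. By Lemma 1 and the identity $\ell_+=\ell+(-\ell)_+$,
$$
f_n=\ell_n+\int_{\mathcal H}\ell_+\,d\lambda_n\quad\text{on }\operatorname{conv}A_n,
$$
for indices $\ell_n$ and finitely supported measures $\lambda_n\ge0$.

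The sequence $\ell_n$ is bounded, because $\ell_n(\bar x)\ge-M$ and $\ell_n\le M$ on $\operatorname{conv}A_1$. Each $\ell\in\mathcal H$ is positive at some interior point $x$ of $X$, and $\int\ell_+(x)\,d\lambda_n$ is bounded in $n$. So the measures $\lambda_n$ are uniformly bounded on compact subsets of $\mathcal H$. Pass to a subsequence with $\ell_n\to\ell_0$ and $\lambda_n\to\lambda$ vaguely, and define $P$ as in the theorem. It is convex, and it is lower semi-continuous by Fatou's lemma.

For $a\in\bigcup_nA_n$, vague convergence gives $P(a)\le\liminf f_n(a)=\bar p(a)$. Hence $P\le\bar p$ on $\Omega$, and $\ell_0\le P\le M$ on $X$. For $x\in\operatorname{int}X$, the function $\ell\mapsto\ell_+(x)$ has compact support in $\mathcal H$, so $P(x)=\lim f_n(x)\ge\bar p(x)$. For any $x\in X$ and $t\in(0,1)$, it follows that
$$
\bar p(tx+(1-t)\bar x)\le tP(x)+(1-t)P(\bar x).
$$
Letting $t\to1$ gives $P\ge\bar p\ge v$ on $X$. Thus $P=\bar p$ on $\Omega$, and $\int P\,d\mu$ is the value of (P).

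Finally, for feasible $\nu$, Tonelli's theorem gives
$$
\int P\,d\mu-\int v\,d\nu=\int(P-v)\,d\nu+\int\Big(\int\ell_+\,d\mu-\int\ell_+\,d\nu\Big)d\lambda(\ell).
$$
Both integrands on the right are non-negative, which proves the optimality criterion. ∎

### A.5 Proof of Theorem 6

**Lemma 5.** *Let $F$ be atomless, let $\ell$ be a non-constant index, and let $s$ induce $\nu$. The inequality for $\ell$ in (I) binds if and only if $s$ reveals the sign of $\ell(\omega)$. In that case, $\ell(x)$ and $\ell(\omega)$ have the same sign almost surely.*

*Proof.* We have $\ell(\omega)\ne0$ almost surely. The slack in the inequality equals
$$
\mathbb E\big[\min\{\mathbb E[\ell(\omega)_+\mid s],\ \mathbb E[(-\ell(\omega))_+\mid s]\}\big],
$$
which gives both claims. ∎

**Lemma 6.** *Cells do not cross: if $\theta_1<\theta_2<\theta_3<\theta_4$, the states $\theta_1,\theta_3$ share a cell, and $\theta_2,\theta_4$ share a cell, then all four share a cell. At most countably many cells contain three or more states.*

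*Proof.* An interval of the family that contains either pair contains a point of the other pair, and hence all four points. For a cell with three states, choose two rational numbers that strictly separate these states. Two different cells with the same pair of rationals would cross. ∎

By Lemma 5, if the constraints for a countable family of intervals bind, then the cell is almost surely a fixed Borel function of $x$. We write $F_G$, $\mu_G$, and $\nu_G$ for the conditional laws of $\theta$, $\omega$, and $x$ given the cell $G$. Also, $x\in\Gamma$ means that the posterior variance is zero. So the restriction to $\Gamma$ of a distribution feasible for $\mu_G$ is at most $\mu_G$.

**If.** Let $\nu$ be induced by a tri-pooling signal, and let $\nu=(\nu^1+\nu^2)/2$ with both $\nu^j$ feasible. The constraints for the defining intervals bind for $\nu$, and hence for both $\nu^j$. Any signals inducing the $\nu^j$ therefore reveal the cell, which has the same law under all three distributions. For almost every $G$, the distribution $\nu_G^j$ is feasible for $\mu_G$, and $\nu_G=(\nu_G^1+\nu_G^2)/2$.

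If $G$ has probability zero, the three conditional distributions are concentrated on the same two points and have the same mean. So they coincide.

If $G$ has positive probability, then $\mu_G$ is atomless, and $\nu_G$ has no atoms on $\Gamma$. Its restriction to $\Gamma$ is thus the part of $\mu_G$ with $\theta\in R$. Since $0\le\nu^j_G|_\Gamma\le\mu_G$, both $\nu^j_G$ have that same restriction. The remaining parts are concentrated on one affinely independent set and have equal masses and first moments. They coincide as well. Hence $\nu^1=\nu^2$.

**Only if.** Let $\nu$ be extreme, and fix a signal that induces it with $s=x$. Among the intervals at which (MV) binds, choose a countable family whose pairs of endpoints are dense. The signal reveals the resulting cell. The indicator of any binding interval is an almost sure limit of indicators from the family. Therefore:

(†) If $J$ is a binding interval and $F(G)>0$, then $F_G(J)\in\{0,1\}$.

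*Step 1: cells of probability zero.* By Lemma 6, almost every such cell has at most two states. Within it, $x$ is determined by $m$. Suppose that, with positive probability, the cell is null and $\nu_G$ is not concentrated on two points. Then there are disjoint intervals $Q_1<Q_2<Q_3$ with rational endpoints, and a positive-probability set $\mathcal D$ of such cells, on which
$$
w_j(G):=\nu_G(m\in Q_j)>0,\qquad j=1,2,3.
$$
Let $m_j=\mathbb E[m\mid G,\ m\in Q_j]$, and write $m_2=tm_1+(1-t)m_3$ with $t=t(G)\in(0,1)$. Define
$$
h=\min_jw_j\cdot\Big(\frac{t}{w_1}\mathbf 1_{Q_1}(m)-\frac1{w_2}\mathbf 1_{Q_2}(m)+\frac{1-t}{w_3}\mathbf 1_{Q_3}(m)\Big)
$$
on $\mathcal D$, and $h=0$ elsewhere.

This is a measurable function of $x$ with $|h|\le1$, and it is not almost surely zero. It satisfies $\mathbb E[h\mid G]=0$ and $\mathbb E[h\theta\mid G]=\mathbb E[hm\mid G]=0$. On a two-point cell, every function of $\theta$ is affine. Hence $\mathbb E[h\varphi(\theta)]=0$ for every bounded Borel $\varphi$. Reweighting the joint law of $(\theta,x)$ by $1\pm h(x)$ thus preserves both the prior and the posteriors. Both $(1\pm h)\nu$ are feasible, contradicting extremality.

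*Step 2: strict inequalities within a cell of positive probability.* Fix such a cell $G$. The distribution $\nu_G$ is extreme for the prior $\mu_G$, because the signal can be changed on $G$ alone. Let $r(\theta)=\Pr(x\in\Gamma\mid\theta)$, viewed also as a function on $\Gamma$. Write
$$
\nu_G=r\mu_G+\beta,\qquad\alpha=(1-r)\mu_G.
$$
If $\alpha=0$, take $R=G$. Otherwise, $\alpha$ and $\beta$ have the same positive mass. After normalization, they are the laws of $\omega$ and $x$ conditional on $G$ and $x\notin\Gamma$, so $\beta\preceq\alpha$.

Let $K=\operatorname{conv}(\operatorname{supp}\alpha)$. It has non-empty interior because $\alpha$ is atomless on $\Gamma$. Its boundary consists of points of $\Gamma$ and countably many chords. A posterior on $\operatorname{supp}\alpha$ whose moment lies on such a chord is concentrated on the two endpoints. These endpoints form a null set, so $\beta$ is concentrated on $\operatorname{int}K$.

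We claim that every non-constant index $\ell$ that vanishes somewhere in $\operatorname{int}K$ satisfies
$$
\int\ell_+\,d\beta<\int\ell_+\,d\alpha.\tag{A.2}
$$
Suppose that equality holds. After a change of sign, $J=\{\theta\in[0,1]:\ell(\theta,\theta^2)>0\}$ is convex. Since $\ell$ takes both signs on $\operatorname{supp}\alpha$, we have $0<F_G(J)<1$. Adding $r\mu_G$ to both measures and applying Lemma 5 shows that the signal reveals, within $G$, whether $\theta\in J$.

Let $J'=[\inf(G\cap J),\sup(G\cap J)]$. On $G$, it differs from $J$ by at most two points. By Lemma 6, no other cell has one point in the interior of $J'$ and another outside $J'$. Almost every posterior is concentrated on one cell and gives no mass to the endpoints of $J'$. It therefore gives $J'$ probability zero or one. So $J'$ binds, contradicting (†). This proves (A.2).

Now let $K_0\subset\operatorname{int}K$ be compact and convex. By compactness, the slack in (A.2) is bounded away from zero over indices with unit gradient that vanish somewhere on $K_0$. For an index that vanishes nowhere on $K_0$, the function $\ell_+$ is affine on $K_0$.

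*Step 3: affine independence.* Suppose that $\beta$ is not concentrated on an affinely independent set. Choose $K_0$ so that the same is true of $\beta|_{K_0}$. There is a bounded Borel function $h$ that vanishes outside $K_0$, is not $\beta$-almost everywhere zero, and satisfies
$$
\int h\,d\beta=0,\qquad\int hx\,d\beta=0.
$$
If the support of $\beta|_{K_0}$ has at least four points, this follows by counting dimensions. Otherwise the support consists of three collinear atoms, and their affine dependence gives $h$.

By Step 2, $(1\pm\varepsilon h)\beta\preceq_2\alpha$ for small $\varepsilon>0$. By Theorem 1, both measures are feasible for $\alpha$ after normalization. Adding back the revealed part shows that $\nu_G\pm\varepsilon h\beta$ are feasible for $\mu_G$, a contradiction. Thus $\beta$ consists of at most three affinely independent atoms in $\operatorname{int}K$.

*Step 4: revelation is deterministic.* Suppose that $0<r<1$ on a set of positive $F_G$-measure. Since $F_G$ is atomless, there is a Borel function $h(\theta)$, not almost everywhere zero, with $|h|\le\min\{r,1-r\}$ and orthogonal to $1,\theta,\theta^2$ in $L^2(F_G)$.

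Take $K_0=\operatorname{conv}(\operatorname{supp}\beta)$. For small $\varepsilon>0$, we have $\beta\preceq_2\alpha\mp\varepsilon h\mu_G$. For indices that vanish somewhere on $K_0$, this follows from the uniform slack. For the others, it follows from $\int\ell_+\,d\beta=(\int\ell\,d\beta)_+$ and the equality of masses and first moments. By Theorem 1, the Sender can reveal $\theta$ with probability $r\pm\varepsilon h$ and otherwise induce $\beta$. Then $\nu_G\pm\varepsilon h\mu_G$ are both feasible, a contradiction. So $r$ is almost surely the indicator of a Borel set $R\subset G$, and the signal is tri-pooling.

Finally, the feasible set is convex and weakly compact. For bounded upper semi-continuous $v$, the map $\nu\mapsto\int v\,d\nu$ is affine and upper semi-continuous. By Bauer's maximum principle, it attains its maximum at an extreme point. ∎
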